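# Limits of Topology Estimation using Conditional Independence in Linearized Three-Phase Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Conditional independence tests on nodal voltages have been proposed for estimating the topology of a radial three-phase grid without knowing its impedances or load statistics. This paper determines how much such tests can guarantee. We consider linearized power flow, independent nondegenerate Gaussian loads, trees of depth greater than three, and learners that receive the exact answer to every conditional independence test among the bus voltages. The answer depends on the spread $\Theta$ of the impedance angles of the lines. For $\Theta\le30^\circ$, tests on four buses always recover the topology. For $30^\circ<\Theta<60^\circ$, the best worst-case expected fraction of lines recovered tends to $1/2$ as the number $N$ of buses grows. For $60^\circ<\Theta<90^\circ$ it is exactly $2/N$, the value of a blind guess. In this last range, for even $N$, there are $N/2$ feeders with identical conditional independence relations, no two of which share a line between load buses. The lower bounds use specially tuned, strongly unbalanced grids with positive definite resistance and reactance matrices.

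**Index Terms**—Distribution networks, Unbalanced three-phase, Graphical models, Conditional independence, Faithfulness, Lower bounds

## I. Introduction

A distribution feeder is usually run as a tree, selected from the available lines by switches. Operators often lack a current record of the switch positions, and would like to infer the tree from voltage measurements at the buses. Conditional independence is an attractive tool for this task because it needs neither line parameters nor load statistics.

Deka, Chertkov and Backhaus [1] developed this approach for unbalanced three-phase grids. They state that the graphical model of the voltages joins exactly the buses that are one or two hops apart, and they identify lines by tests on four buses, called quartets. Their argument shows that more distant buses are not joined. The converse requires that two contributions to the inverse covariance, one from each end of a line, do not cancel. This paper determines when they can cancel and how much of the topology is then lost.

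### A. Prior Work

Quartet tests for single-phase grids were introduced in [2]. Sign rules for the inverse covariance were given in [3] for radial grids with constant R/X ratio, and in [4] for single-phase grids without triangles. The sign rule of [4] implies that a line of a single-phase radial grid is never absent from the graphical model of complex voltages. That paper also notes that individual entries can vanish on a set of measure zero, and sets such cases aside.

Later three-phase guarantees use further assumptions. Liao et al. [5] assume that the mutual information between a bus and its parent dominates that between two-hop neighbors. Bariya, Deka and von Meier [6] use variances of voltage differences and assume injections that are uncorrelated across phases. We know of no earlier lower bound for conditional independence methods on the grids admitted in [1].

Independences caused by cancellation, called violations of faithfulness, are well studied in statistics [7]. We use several known ideas:

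- the connected-component test of Soh and Tatikonda for unfaithful Gaussian models [8];
- the faithfulness of Gaussian tree models [9];
- the reconstruction of a tree from its square [10];
- eigenvalue bounds for matrices whose numerical range lies in a sector [11];
- Walecki's decomposition of the complete graph into zigzag paths [12].

The forms that we need are proved below.

### B. Contribution

Let $f_N(\Theta)$ be the largest expected fraction of the lines that a learner can guarantee from conditional independence answers alone, over grids with $N$ load buses and impedance angle spread $\Theta$. Under linearized power flow, with independent nondegenerate Gaussian loads and depth greater than three, we prove the following.

| Angle spread | Best guarantee | Theorems |
|---|---|---|
| $\Theta\le30^\circ$ | $f_N=1$, attained by quartet tests | 1 |
| $30^\circ<\Theta<60^\circ$ | $f_N=\frac12+O_\Theta(1/N)$ | 2, 3 |
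| $60^\circ<\Theta<90^\circ$ | $f_N=2/N$, attained by guessing | 4 |

The lower bounds allow conditioning sets of any size, unlimited computation, and knowledge of the bus that is attached to the substation. Thus the three-phase guarantee stated in [1] can be restored up to $30^\circ$ by a modified algorithm. Beyond $30^\circ$, no choice of conditional independence tests on bus voltages restores it without extra assumptions.

These are worst-case statements. Exact cancellation is non-generic, and we do not claim that it occurs in a deployed feeder. The bounds do not apply to methods that use the numerical values of covariances. At the single value $\Theta=60^\circ$ we prove only $2/N\le f_N\le 1/2+1/(N-1)$.

Section II describes the model. Section III characterizes the lines that can disappear from the graphical model. Section IV gives the learning algorithm, and Section V gives the limits beyond $30^\circ$. Section VI concludes. The four theorems are proved in the supplementary material.

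## II. Distribution Grid: Structure & Linear Power Flow

### A. Structure

**Radial Structure:** The $N$ load buses form a tree $\mathcal T=(\mathcal V,\mathcal E)$. One further line joins the substation to a bus called the *head*. This line is not in $\mathcal E$, but it is counted among the lines incident to the head. Leaves, degrees and distances refer to $\mathcal T$.

We write $\mathcal N(c)$ for the neighbors of $c$, and $\mathcal N[c]=\mathcal N(c)\cup\{c\}$. The square $\mathcal T^2$ joins buses at distance one or two. Every clique of $\mathcal T^2$ lies in some $\mathcal N[c]$. Two buses at distance three or more are separated in $\mathcal T^2$ by any two consecutive interior buses of the path between them.

### B. Power Flow Model

**Notations:** The imaginary unit is $\tilde\imath$. We identify $\mathbb C^3$ with $\mathbb R^6$ and write $A^*$ for the adjoint of a real-linear map. For a complex matrix this is the conjugate transpose. The plain transpose is $A^T$.

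**Linear Coupled Three-Phase Power Flow:** We use the LC-PF3 model of [1]. After a fixed rotation of each phase, the injections $P_i\in\mathbb C^3$ and the voltage deviations $V_i\in\mathbb C^3$ satisfy

$$P=HV,\qquad H_{ii}=\sum_{e\text{ incident to }i}Y_e,\qquad H_{ij}=-Y_{ij}\ \text{ for }(ij)\in\mathcal E, \tag{1}$$

with all other blocks zero. Here $Y_e=(Z_e^*)^{-1}$, and $Z_e$ is the complex symmetric $3\times3$ impedance matrix of line $e$.

**Angle Spread:** Fix a window $[\varphi,\varphi+\Theta]\subset(0^\circ,90^\circ)$. A grid has *spread* $\Theta$ if, for every line $e$ and every real $x\neq0$, the number $x^TZ_ex$ is nonzero with argument in the window. Resistance and reactance matrices are then positive definite, and $\Theta=0$ is the case of constant R/X ratio.

Spreads above $30^\circ$ are not unusual. In the IEEE 13-node feeder [13], the phase-$a$ self-impedances of configurations 601 and 606 have angles of about $71^\circ$ and $29^\circ$.

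Let $\mathcal S$, the *sector*, be the set of complex symmetric $Y$ such that $x^*Yx$ is nonzero with argument in the window for all complex $x\ne0$. For $x=Z_e^*(a+\tilde\imath b)$ with $a,b$ real, we have $x^*Y_ex=a^TZ_ea+b^TZ_eb$. So the spread condition says exactly that every $Y_e$ lies in $\mathcal S$. The sector and its interior are closed under sums, positive scalings and real congruences. Inverses of its members lie in the reflected sector.

Summing voltage drops along the tree gives

$$(H^{-1})_{kl}=\sum_e Y_e^{-1}, \tag{2}$$

where $e$ runs over the lines common to the paths from the substation to $k$ and to $l$. This sum is nonempty and lies in the reflected sector, so every block of $H^{-1}$ is invertible.

Multiplying all admittances by one unit complex number only rotates the voltages. Hence $\varphi$ has no effect on conditional independence. In the constructions we place the window wherever convenient.

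**Assumption 1:** The injections $P_i$ are independent Gaussian vectors in $\mathbb R^6$ with positive definite covariances $D_i^{-1}$.

**Assumption 2:** The depth of $\mathcal T$, meaning the length of its longest path, is greater than three.

These are the assumptions of [1] in the Gaussian case. As there, the components of the injection at one bus may be correlated. All grids below obey (1) and both assumptions.

## III. Graphical Model and Hidden Lines

The inverse covariance of the voltages is $K=H^*\operatorname{diag}(D_i)H$. Its off-diagonal blocks are

$$K_{kl}=\begin{cases}-\left(H_{kk}^*D_kY_{kl}+Y_{kl}^*D_lH_{ll}\right)&\text{if }(kl)\in\mathcal E,\\ Y_{ck}^*D_cY_{cl}&\text{if }(ck),(cl)\in\mathcal E,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

For $S\subset\mathcal V$, $R=\mathcal V\setminus S$ and distinct $k,l\in R$,

$$V_k\perp V_l\mid V_S\iff (K_{RR}^{-1})_{kl}=0. \tag{4}$$

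For Gaussian vectors these statements determine all conditional independences between sets of buses.

The *graphical model* $\mathcal G$ joins $k$ and $l$ when $K_{kl}\ne0$. By (4), separation in $\mathcal G$ implies conditional independence. The voltages are *faithful* to $\mathcal G$ if the converse also holds.

By (3), $\mathcal G\subseteq\mathcal T^2$, and every two-hop pair is present with an invertible block. Only true lines can be missing. We call a line $(ij)\in\mathcal E$ *hidden* if $K_{ij}=0$, and *visible* otherwise. Whether a line can be hidden depends only on the admittances around it.

**Lemma 1.** *Let $Y=Y_{ij}$. Some positive definite $D_i,D_j$ hide the line $(ij)$ if and only if*

$$\Pi_{ij}=H_{jj}Y^{-1}H_{ii}Y^{-1}$$

*is diagonalizable with negative real eigenvalues.*

*Proof.* Put $A=H_{ii}Y^{-1}$ and $B=H_{jj}Y^{-1}$. By (3), the line is hidden exactly when $A^*D_i=-D_jB$. This is equivalent to

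$$BA=-D_j^{-1}(A^*D_iA).$$

A product of two positive definite maps is diagonalizable with positive eigenvalues. Since $BA$ is complex-linear, its eigenspaces are complex subspaces. This proves necessity.

Conversely, let $BA=-XEX^{-1}$ with $E$ positive diagonal. Take $D_j=(X^{-1})^*X^{-1}$, and define $D_i$ by $A^*D_iA=(X^{-1})^*EX^{-1}$. ∎

Because there are three phases, a hidden line has $\det\Pi_{ij}<0$. The two ends of the line must together supply this rotation by $180^\circ$, which gives the following restrictions.

**Lemma 2.** *Consider a grid of spread $\Theta$.*

1. *If $\Theta\le30^\circ$, every line is visible.*
2. *If $\Theta<60^\circ$, the line at any leaf other than the head is visible.*
3. *If $\Theta<60^\circ$, a path of hidden lines whose buses each have exactly two incident lines has at most*
$$L=\left\lfloor \frac{60^\circ}{60^\circ-\Theta}\right\rfloor$$
*buses.*

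*Proof.* For a line $e$ incident to $i$, let $\alpha(i,e)$ be the sum of $|\arg\mu|$ over the three eigenvalues $\mu$ of $H_{ii}Y_e^{-1}$. If $e=(ij)$ is hidden, then $\det\Pi_{ij}<0$ gives

$$\alpha(i,e)+\alpha(j,e)\ge180^\circ. \tag{5}$$

Write $H_{ii}=Y_e+Y'$, where $Y'\in\mathcal S$ or $Y'=0$. Each eigenvalue is $\mu=1+\rho$, where $Y'x=\rho Y_ex$ for some $x\neq0$. Thus $\rho=x^*Y'x/x^*Y_ex$ is zero or satisfies $|\arg\rho|\le\Theta$. Adding $1$ strictly reduces the size of a nonzero argument.

If $\Theta\le30^\circ$, every $\alpha$ is therefore below $90^\circ$, and (5) fails. If $\Theta<60^\circ$, every $\alpha$ is below $180^\circ$, while $\alpha=0$ at a leaf other than the head. This proves the first two parts.

Suppose that $i$ has exactly two incident lines $e,e'$. The eigenvalues for $e$ and $e'$ pair up as $1+\rho$ and $1+1/\rho$. Their arguments have opposite signs and differ by $\arg\rho$. Hence $\alpha(i,e)+\alpha(i,e')\le3\Theta$. Summing (5) along a path with $n$ such buses gives $(n-1)180^\circ\le3\Theta n$, so $n\le L$. ∎

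To prove faithfulness in our examples, we use a block form of a known property of Gaussian trees [9].

**Lemma 3.** *Let $Q$ be a positive definite block matrix whose nonzero off-diagonal blocks are invertible and form a forest. Then $(Q^{-1})_{kl}$ is invertible whenever $k$ and $l$ lie in the same tree.*

*Proof.* The case $k=l$ is clear. Otherwise eliminate the other vertices by Schur complements, which preserves $(Q^{-1})_{kl}$. Eliminating a vertex of degree at most one changes no off-diagonal block, so we can reduce to the path from $k$ to $l$. Eliminating an interior vertex $b$ with neighbors $a,c$ creates the invertible block $-Q_{ab}Q_{bb}^{-1}Q_{bc}$. We end with a $2\times2$ block matrix whose off-diagonal block is invertible. The same then holds for its inverse. ∎

## IV. Topology Learning up to 30°

A *learner* is given $\mathcal V$, the head, the window, and the truth value of every statement (4). It outputs $N-1$ pairs of buses, possibly at random, and every pair is permissible. Its score on a grid is the expected fraction of $\mathcal E$ that it outputs. For $N\ge5$, let $f_N(\Theta)$ be the best score that a learner can guarantee over all grids of spread $\Theta$ on $\mathcal V$. Uniform guessing shows that $f_N(\Theta)\ge2/N$.

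The algorithm of [1] accepts $(ij)$ as soon as one quartet satisfies $V_k\perp V_l\mid(V_i,V_j)$. This rule needs modification even when $\Theta=0$.

**Example:** Let the head $c$ carry four leaves $i,j,k,l$ and a lateral path of three buses. Take $D_x=I$ at all eight buses and $Y_e^{-1}=z_eI$. Set $z_e=4$ on the substation line, $5$ on $(ci),(cj)$, $20$ on $(ck),(cl)$, and $1$ elsewhere.

The six real coordinates are independent copies of one scalar model. In that model, with $\bar V=(V_i+V_j)/2$,

$$\operatorname{Cov}(V_k,V_l)=288,\qquad \operatorname{Cov}(V_k,\bar V)=\operatorname{Cov}(V_l,\bar V)=228,\qquad \operatorname{Var}\bar V=361/2.$$

The difference $V_i-V_j$ is independent of $(V_k,V_l,\bar V)$. Since $288\cdot361/2=228^2$, we get $V_k\perp V_l\mid(V_i,V_j)$, although $(ij)$ is not a line.

Following the idea of [8], we use an independence only when it extends to a partition of all the remaining buses.

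> **Algorithm 1: Topology learning from quartets**
>
> **Input:** The answers to all quartet tests. **Output:** A set of lines.
>
> 1. Let $\widehat{\mathcal G}$ be the complete graph on $\mathcal V$.
> 2. For each pair $\{i,j\}$, form the graph on $\mathcal V\setminus\{i,j\}$ that joins $k,l$ when $V_k\not\perp V_l\mid(V_i,V_j)$. Delete from $\widehat{\mathcal G}$ every pair whose buses lie in different components of this graph.
> 3. Whenever two maximal cliques of $\widehat{\mathcal G}$ share exactly two buses, output that pair. Call these lines and their ends *inner*.
> 4. For each inner bus $c$, find the maximal clique whose inner buses are exactly $c$ and its neighbors along inner lines. Join $c$ to the remaining buses of that clique.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 recovers every grid of spread $\Theta\le30^\circ$ from $O(N^4)$ exact quartet tests. In particular, $f_N(\Theta)=1$.*

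The theorem needs no faithfulness assumption and no bound on the imbalance of lines or loads. The algorithm does not use the head.

## V. Limits of Topology Learning beyond 30°

The angle in Theorem 1 cannot be increased.

**Theorem 2.** *Let $30^\circ<\Theta<90^\circ$ and $N\ge5$. There are two grids of spread $\Theta$, satisfying Assumptions 1 and 2, that have the same head and the same conditional independence relations, but whose trees share only two lines. Hence*

$$f_N(\Theta)\le\frac12+\frac1{N-1}.$$

Each of the two grids has a single hidden line, which makes it impossible to tell which of two buses feeds $N-4$ leaves. The main step of the proof is to satisfy all the conditions of Lemma 1 as soon as the determinant permits.

Below $60^\circ$, a choice between two trees is essentially the worst ambiguity possible.

**Theorem 3.** *Let $\Theta<60^\circ$, let $L$ be as in Lemma 2, and let $N\ge5L+4$. Consider the grids of spread $\Theta$ that satisfy Assumptions 1 and 2 and have a given graphical model. Their trees fall into at most two classes, such that any two trees in one class share all but at most $2(L-1)$ of their lines. Hence*

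$$f_N(\Theta)\ge\frac12-\frac{L-1}{N-1}.$$

We make no claim about the running time of this learner.

Above $60^\circ$, all the interior lines of an arbitrarily long path can be hidden at once. The odd buses and the even buses then form two chains in $\mathcal G$, joined only at the ends of the feeder. So $\mathcal G$ is a cycle, and the cycle does not show where the feeder ends.

**Theorem 4.** *Let $60^\circ<\Theta<90^\circ$ and $N\ge5$. There is a list of $N$ path grids of spread $\Theta$, satisfying Assumptions 1 and 2, such that:*

1. *all have the same head, and all are faithful to the same cycle on $\mathcal V$;*
2. *every pair of buses is a line in exactly two members of the list.*

*Hence $f_N(\Theta)=2/N$. For even $N$, the list contains $N/2$ grids whose trees are pairwise edge-disjoint.*

For $N=6$ the three edge-disjoint feeders are

$$0-1-5-2-4-3,\qquad 1-2-0-3-5-4,\qquad 2-3-1-4-0-5.$$

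Each has exactly the conditional independences of the cycle $0,1,2,3,4,5$. On the grids of Theorem 4, the first stage of the algorithm of [1] accepts all $N(N-3)/2$ chords of the cycle as lines.

**Scope of the examples:** The function $\det\Pi_{ij}$ is a nonconstant rational function of the admittance entries, so it is real only on a null set. By Lemma 1, almost every choice of admittances therefore has no hidden line, whatever the loads.

In practice, however, a test declares independence when a conditional covariance is below a threshold. For each sufficiently small threshold, continuity shows that the answers are unchanged on an open set of parameters around each example.

The examples use strong coupling between phases. In Theorem 4, the condition numbers of the lines grow exponentially along the feeder.

## VI. Conclusion

For linearized three-phase radial grids with independent Gaussian loads and depth greater than three, the worst-case value of conditional independence has two sharp transitions. It yields every line up to an angle spread of $30^\circ$, asymptotically half of the lines between $30^\circ$ and $60^\circ$, and no more than a guess above $60^\circ$. Both angles come from inequality (5).

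The behavior at exactly $60^\circ$ remains open. It would also be useful to know how the thresholds move when the imbalance of the lines is bounded.

## VII. Supplementary Material

### A. Proof of Theorem 1

By Lemma 2, $\mathcal G=\mathcal T^2$. Suppose that Step 2 deletes $\{k,l\}$ using $\{i,j\}$, and let $R=\mathcal V\setminus\{i,j\}$. By (4), $K_{RR}^{-1}$ is block diagonal for a partition that separates $k$ from $l$. So is $K_{RR}$, and thus $K_{kl}=0$.

Conversely, buses at distance three or more are separated in $\mathcal T^2$ by some pair $\{i,j\}$. Then $K_{RR}$ and its inverse are block diagonal for a partition that separates them, and Step 2 deletes their pair. Hence $\widehat{\mathcal G}=\mathcal T^2$.

The maximal cliques of $\mathcal T^2$ are the sets $\mathcal N[c]$ for non-leaf $c$. Two of them share two buses exactly when their centers are adjacent, and the shared buses are then the centers. So Step 3 finds the subtree of non-leaf buses.

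By Assumption 2 this subtree has at least three buses, so its closed neighborhoods are distinct. Step 4 therefore assigns each clique to its center and attaches every leaf correctly. ∎

### B. Proof of Theorem 2

Place the window at $[-\delta,30^\circ+\delta]$, where $2\delta=\Theta-30^\circ$. Let $\xi=e^{\tilde\imath\pi/6}$ and $E_s=\operatorname{diag}(s^2,s,1)$.

**Step 1: a line that can be hidden.** For small $\epsilon>0$, set

$$W=\begin{bmatrix}1&\tilde\imath\epsilon&0\\ \tilde\imath\epsilon&1&\tilde\imath\epsilon\\0&\tilde\imath\epsilon&1\end{bmatrix},\qquad U=\begin{bmatrix}\epsilon/\sqrt3&-\frac{2\epsilon^2}{3(1+\epsilon^2)}&-1\\1&0&0\\0&1&0\end{bmatrix}.$$

Fix $\epsilon$ so that $Y=W^{-1}$ is in the interior of $\mathcal S$. The leading principal minors of $WU$ are

$$\epsilon\left(\tfrac1{\sqrt3}+\tilde\imath\right),\qquad \epsilon^2\left(-\tfrac13+\tfrac{\tilde\imath}{\sqrt3}\right),\qquad -(1+2\epsilon^2).$$

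Their arguments are $60^\circ$, $120^\circ$ and $180^\circ$.

Put $Q_1=\xi\,UE_sU^T$, which is in the interior of $\mathcal S$. Apply the Cauchy–Binet formula to

$$WQ_1W=\xi\,(WU)E_s(WU)^T.$$

As $s\to\infty$, the $k$-th leading principal minor is dominated by the term that uses the first $k$ columns of $WU$. Its argument therefore tends to $k(30^\circ+120^\circ)$ modulo $360^\circ$.

For large $s$ we can thus factor $WQ_1W=C\Delta C^T$, with $C$ unit lower triangular and $\Delta$ diagonal. The entries of $\Delta$ are ratios of consecutive minors, so their arguments tend to $150^\circ$. Those of $-\Delta^{-1}$ tend to $30^\circ$. Fix $s$ so that $-\Delta^{-1}$ is in the interior of $\mathcal S$.

Now put $Q_2=-C^{-T}E_u\Delta^{-1}C^{-1}$. With $X=E_u^{1/2}C^{-1}E_u^{-1/2}$, we have

$$E_u^{-1/2}Q_2E_u^{-1/2}=-X^T\Delta^{-1}X.$$

Since $C^{-1}$ is unit lower triangular, $X\to I$ as $u\to\infty$. Fix $u>1$ large enough that $Q_2$ is in the interior of $\mathcal S$. Then

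$$Q_2WQ_1W=-C^{-T}E_uC^T \tag{6}$$

is diagonalizable with negative eigenvalues. Finally, fix $\tau$ large enough that $\tau Q_1-Y$ and $\tau Q_2-Y$ are in the interior of $\mathcal S$.

**Step 2: the grid.** Take a path $g-i-j-m$, and attach a set $F$ of $N-4$ leaves to $g$. The depth is four. Let the head be a bus of $F$. Set

$$Y_{gi}=\tau Q_1-Y,\qquad Y_{ij}=Y,\qquad Y_{jm}=\tau Q_2-Y,$$

and give every other line admittance $I$. Then $H_{ii}=\tau Q_1$ and $H_{jj}=\tau Q_2$. By (6) and Lemma 1, we can fix $D_i,D_j$ that hide $(ij)$.

Fix $D_m$ small enough that $K_{jm}$ is invertible, which is possible by (3). For $x\in F\cup\{g\}$, put $D_x=d_xI$, with $d_x>0$ still to be chosen.

Let $\mathcal G_1$ be $\mathcal T^2$ without the edge $(ij)$. It is the union of a clique on $F\cup\{g,i\}$ and the four-cycle $g-j-m-i-g$.

**Step 3: faithfulness.** We show that almost every choice of $d=(d_x)$ is faithful to $\mathcal G_1$. Let $k,l$ be connected in $\mathcal G_1-S$, and let $R=\mathcal V\setminus S$. The block $(K_{RR}^{-1})_{kl}$ is a rational function of $d$. There are finitely many triples $(k,l,S)$, so it suffices to show that this function is not identically zero.

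Let $K^0$ be the value of $K$ when $d_g=0$ and the other $d_x$ equal $1$. Its null vectors are $V_x=(H^{-1})_{xg}p$ with $p\in\mathbb C^3$. By (2), a nonzero null vector vanishes at no bus. So $K^0_{RR}$ is positive definite whenever $S\ne\emptyset$.

By (3), the nonzero off-diagonal blocks of $K^0$ are invertible. They form a graph $\mathcal G_0$, consisting of the four-cycle with the buses of $F$ pendant at $g$. There are three cases.

*Case 1: $S$ meets the four-cycle, and $k,l$ are connected in $\mathcal G_0-S$.* This graph is a forest. By Lemma 3, the block is invertible at $K^0$.

*Case 2: $S$ meets the four-cycle, and $k,l$ are not connected in $\mathcal G_0-S$.* Then $g\in S$, since otherwise $\mathcal G_0-S$ and $\mathcal G_1-S$ have the same components. The components of $k$ and $l$ in $\mathcal G_0-S$ each contain exactly one bus of $F\cup\{i\}$, say $k'$ and $l'$. Put $\Sigma=(K^0_{RR})^{-1}$. At $K^0$, the derivative of the block with respect to $d_g$ is

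$$-\Sigma_{kk'}H_{gk'}^*H_{gl'}\Sigma_{l'l}.$$

This is invertible by Lemma 3.

*Case 3: $S\subseteq F$, possibly empty.* Put $d_x=\eta$ for $x\in S\cup\{g\}$, and $d_x=1$ otherwise. Then $K_{RR}=K'+\eta K''$, where $K'$ comes from the rows of $H$ indexed by $R\setminus\{g\}$.

These rows are linearly independent. They are also supported in $R$, because the buses of $S$ are adjacent only to $g$. So the null space of $K'$ is the range of $\Phi=((H^{-1})_{xg})_{x\in R}$. Block inversion along this null space and its orthogonal complement gives

$$\eta K_{RR}^{-1}\longrightarrow\Phi(\Phi^*K''\Phi)^{-1}\Phi^*\qquad(\eta\to0).$$

Here $\Phi^*K''\Phi$ is positive definite because $K_{RR}$ is. By (2), every block of the limit is invertible.

**Step 4: the second grid.** Fix a faithful choice of $d$. Exchanging $g$ with $i$ and $j$ with $m$ is an automorphism of $\mathcal G_1$ that fixes the head. Relabeling the grid in this way preserves all conditional independence relations.

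The new tree has the path $i-g-m-j$, with $F$ attached to $i$. It shares only $(gi)$ and $(jm)$ with the old tree. Any output of $N-1$ pairs thus contains at most $N+1$ correct lines, summed over the two grids. A learner has the same output distribution on both, so one of its two scores is at most $(N+1)/(2(N-1))$. ∎

### C. Proof of Theorem 3

Fix the graphical model $\mathcal G$. Call a tree *compatible* if it belongs to one of the grids in the theorem.

In a compatible tree, a *branch at $x$* is a component $B$ of $\mathcal T-x$. Its *top* is the neighbor of $x$ in $B$. The branch is *sound* if both $B$ and $B\cup\{x\}$ induce connected subgraphs of $\mathcal G$. Otherwise it is *defective*.

**Step 1: defective branches are small.** The two color classes of the subtree $B$ are each connected in $\mathcal G$ by two-hop edges. If $|B|\ge2$, then $x$ has a two-hop neighbor in $B$. Hence $B$ is sound if it contains a visible line. A one-bus branch is sound if its line to $x$ is visible.

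By Lemma 2(2), a defective branch contains no leaf of $\mathcal T$ other than the head. It is therefore a path that ends at the head, all its lines are hidden, and each of its buses has two incident lines. Lemma 2(3) now gives:

> (D) A defective branch has at most $L$ buses. Among pairwise disjoint branches of one tree, at most one is defective.

**Step 2: one neighborhood nearly determines the tree.** Let $\mathcal T,\mathcal T'$ be compatible, with neighborhoods $\mathcal N,\mathcal N'$. Call a bus $x$ *good* if $\mathcal N(x)=\mathcal N'(x)$. We claim that if some bus is good, then at most $2(L-1)$ lines of $\mathcal T$ are absent from $\mathcal T'$.

Let $x$ be good and let $a\in\mathcal N(x)$. Let $B,B'$ be the branches at $x$ with top $a$ in the two trees. Delete from $\mathcal G$ the bus $x$ and all edges within $\mathcal N(x)$, and let $C$ be the component of $a$ in what remains. No remaining edge joins different branches at $x$ in either tree. So $C\subseteq B\cap B'$, and a sound branch among $B,B'$ equals $C$. This has two consequences.

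- If both branches are sound, then $a$ is good. In either tree, its neighbors other than $x$ are exactly the $\mathcal G$-neighbors of $x$ in $C\setminus\{a\}$.
- Otherwise $|B|\le L$. Indeed, either $B$ is defective, or $B=C\subseteq B'$ with $B'$ defective.

Start at a good bus and grow a set $X$ by the first rule for as long as possible. Then $X$ is a connected subtree of both trees, and all lines touching it are common to both. Each line leaving $X$ leads to a defective branch in at least one tree. In each tree the branches beyond these lines are disjoint, so by (D) at most two lines leave $X$. Their branches in $\mathcal T$ contain at most $L-1$ lines each. This proves the claim.

**Step 3: there are at most two choices of a neighborhood.** We find at most two pairs $(x,A)$ such that every compatible $\mathcal T'$ satisfies $\mathcal N'(x)=A$ for one of them. Fix a compatible tree $\mathcal T$. We use an elementary fact, valid in any tree:

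> (N) A bus outside $\mathcal N[c]$ is within distance two of at most two buses of $\mathcal N[c]$, namely $c$ and the top of its own branch at $c$.

*Case A: some bus $c$ of $\mathcal T$ has three sound branches.* Let their tops be $a_1,a_2,a_3$. These form a triangle in $\mathcal G$, and each is joined to $c$ by a $\mathcal G$-path through its own branch. So $c,a_1,a_2,a_3$ are the corners of a subdivision of the complete graph on four vertices. No two corners can be separated in $\mathcal G$ by two other buses. The corners are therefore pairwise within distance two in $\mathcal T'$, and lie in some $\mathcal N'[c']$.

We show that $\mathcal N[c]=\mathcal N'[c']$. Every bus of $\mathcal N(c)$ is equal or $\mathcal G$-adjacent to each of $a_1,a_2,a_3$. By (N) in $\mathcal T'$, it lies in $\mathcal N'[c']$. Similarly, at least three corners lie in $\mathcal N'(c')$, so (N) in $\mathcal T$ gives $\mathcal N'(c')\subseteq\mathcal N[c]$.

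It remains to place $c'$ in $\mathcal N[c]$ when $c'$ is not a corner. In that case, by (D), three corners are tops of sound branches at $c'$ in $\mathcal T'$. The subdivision argument with the trees exchanged puts $c'$ within $\mathcal T$-distance two of these three, and (N) applies. Write $Q=\mathcal N[c]=\mathcal N'[c']$.

We now show that $c'$ has at most two possible values. Suppose first that $c$ has a sound branch with at least two buses, and let $a$ be its top. There is a $\mathcal G$-path from $c$ to $a$ whose interior is nonempty and avoids $Q$: take a two-hop edge from $c$ into the branch, and continue to $a$ inside the branch. In $\mathcal T'$, this interior lies in a single branch at $c'$, because $\mathcal G$-edges between different branches have both ends in $Q$. By (N), the two ends of the path are $c'$ and the top of that branch. Thus $c'\in\{c,a\}$.

If there is no such branch, then by (D) the bus $c$ has at most one non-leaf neighbor. Since $\mathcal T'$ is not a star, $c'$ has a $\mathcal G$-neighbor outside $Q$. A leaf attached to $c$ has none. So again $c'$ has at most two values. Each value determines $\mathcal N'(c')=Q\setminus\{c'\}$.

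*Case B: no bus of $\mathcal T$ has three sound branches.* A bus of degree at least three then has degree exactly three and one defective branch. It is the first branching bus seen from the head, so it is unique. Delete its defective branch, if there is such a bus.

What remains is a path with at least $N-L$ buses. All its interior buses, with at most one exception, have exactly two incident lines in the grid. Discard that exception and $L+1$ buses at each end. At least $N-3L-3\ge2L+1$ buses remain, in at most two runs. One run has at least $L+1$ buses, so by Lemma 2(3) it contains a visible line $(ab)$.

The forest $\mathcal T-\{a,b\}$ has two components $A,B$. Each has more than $L$ buses, so both are sound. They are therefore exactly the components of $\mathcal G-\{a,b\}$.

In $\mathcal T'$, the buses $a,b$ are at distance one or two. Suppose that they have a common neighbor $x$. The buses other than $a,b,x$ split into disjoint branches at $a$, $b$ and $x$. Each sound one is joined to $x$ in $\mathcal G$, either by definition or by a two-hop edge. By (D), at most $L$ buses lie outside the component of $x$ in $\mathcal G-\{a,b\}$. This is a contradiction, so $(ab)$ is a line of $\mathcal T'$.

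Each of $A,B$ lies on one side of this line in $\mathcal T'$. If both lay on the same side, then $A\cup B$ would split into branches at a single bus. Their tops are pairwise $\mathcal G$-adjacent, and (D) gives the same contradiction. So exactly one of $A,B$ lies on the side of $a$. The set $\mathcal N'(a)$ consists of $b$ and the $\mathcal G$-neighbors of $b$ in that component. This leaves two choices.

**Step 4: the learner.** Group the compatible trees according to the choice made in Step 3. Step 2 gives the stated overlap within each class. The learner reads $\mathcal G$ from its input, selects one tree from each nonempty class, and outputs one of these uniformly at random. With probability at least $1/2$, it finds at least $N-1-2(L-1)$ lines. ∎

### D. Proof of Theorem 4

Place the window at $[-\delta,60^\circ+\delta]$, where $2\delta=\Theta-60^\circ$. Let $\xi=e^{\tilde\imath\pi/6}$, $\omega=\xi^2$ and $\Lambda=\operatorname{diag}(1,2,3)$.

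We start from an unphysical chain whose real admittances alternate in sign. A complex change of coordinates at each bus then moves every line into the sector.

**Step 1: three vectors.** Choose $w\in\mathbb C^3$ by the partial fraction expansion

$$\psi(z)=\frac{(z+\omega)(z+2\omega)}{(z-1)(z-2)(z-3)}=\sum_{k=1}^3\frac{w_k^2}{z-k}=w^T(zI-\Lambda)^{-1}w.$$

The behavior of $\psi$ at infinity and at zero gives

$$w^Tw=1,\qquad w^T\Lambda^{-1}w=\omega^2/3. \tag{7}$$

For $k=1,2$, let $u_k=(\Lambda+k\omega I)^{-1}w$. Then

$$w^Tu_k=-\psi(-k\omega)=0,\qquad u_1^Tu_2=\frac{w^Tu_1-w^Tu_2}{\omega}=0,\qquad u_k^Tu_k=-\psi'(-k\omega)\ne0.$$

Also $\Lambda u_k=w-k\omega u_k$. Rescale so that $u_k^Tu_k=1$, and put $U=[u_1\ u_2]$. We obtain

$$U^Tw=0,\qquad U^TU=I,\qquad U^T\Lambda U=-\omega\operatorname{diag}(1,2). \tag{8}$$

**Step 2: the admittances.** Let $\Lambda_p=I$ for even $p$, and $\Lambda_p=\Lambda$ for odd $p$. For a large $M>3$, define the real diagonal matrices

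$$y_p=(-M)^p\Lambda_p,\qquad r_p=\sum_{q>p}y_q^{-1},\qquad h_p=y_p+y_{p+1}.$$

The matrix $|h_p|=(-1)^{p+1}h_p$ is positive definite. Define the complex $3\times3$ matrices

$$t_p=[\,U\ \ \ \xi r_pw\,]\quad(p\ge0),\qquad Y_p=t_{p-1}^Ty_pt_p\quad(p\ge1).$$

Let $J=[\,0\ \ 0\ \ \xi w\,]$, so that $t_{p-1}-t_p=y_p^{-1}J$. By (8), only the $(3,3)$ entry of $J^Tt_p$ can be nonzero, so this matrix is symmetric. Therefore

$$Y_p=t_p^Ty_pt_p+J^Tt_p,\qquad Y_{p+1}=t_p^Ty_{p+1}t_p-J^Tt_p.$$

Each $Y_p$ is thus symmetric, and

$$\widehat H_p:=Y_p+Y_{p+1}=t_p^Th_pt_p. \tag{9}$$

**Step 3: the lines lie in the sector.** Uniformly in $p$,

$$r_p=(-M)^{-p-1}\left(\Lambda_{p+1}^{-1}+O(1/M)\right),\qquad y_pr_p=O(1/M),\qquad r_{p-1}y_p=I+O(1/M).$$

The upper left $2\times2$ block of $Y_p$ is $(-M)^pU^T\Lambda_pU$. The off-diagonal block is $\xi U^Ty_pr_pw=O(1/M)$. The $(3,3)$ entry is

$$\omega(-M)^{-p-1}\left(w^T\Lambda_{p+1}^{-1}w+O(1/M)\right).$$

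Let $G_p=\operatorname{diag}(M^{-p/2},M^{-p/2},M^{(p+1)/2})$. Using (7), (8) and $\omega^3=-1$, we get

$$G_pY_pG_p=O(M^{-1/2})+\begin{cases}\operatorname{diag}(1,1,1/3)&p\text{ even},\\ \omega\operatorname{diag}(1,2,1)&p\text{ odd}.\end{cases}$$

Both limits are in the interior of $\mathcal S$, and $G_p$ is real. Fix $M$ so large that every $Y_p$ is in the interior of $\mathcal S$. Then every $Y_p$ is invertible, and so is every $t_p$.

**Step 4: cancellation.** Define the Hermitian positive definite matrices

$$\widehat D_p=\bar t_p^{\,-1}\,|h_p|^{-1}\,t_p^{-T}.$$

Since $Y_{p+1}$ is symmetric, $Y_{p+1}^*=\bar t_p^{\,T}y_{p+1}\bar t_{p+1}$. Together with (9), this gives

$$\widehat H_p^*\widehat D_pY_{p+1}=(-1)^{p+1}\,\bar t_p^{\,T}y_{p+1}t_{p+1}=-\,Y_{p+1}^*\widehat D_{p+1}\widehat H_{p+1}. \tag{10}$$

Take the path $1-2-\cdots-N$, with admittance $Y_p$ on the line $(p-1,p)$. Let the head be any prescribed bus $c$, and give the substation line the admittance $\widehat H_c$.

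At each interior bus $p\ne c$, set $D_p=\widehat D_p$. If $c$ is interior, then $H_{cc}=2\widehat H_c$, and we set $D_c=\widehat D_c/2$. In all cases, $D_pH_{pp}=\widehat D_p\widehat H_p$ for $2\le p\le N-1$. By (3) and (10), every line between two interior buses is hidden.

**Step 5: faithfulness to a cycle.** By (3), $K_{N-1,N}$ is invertible when $D_N$ is small enough. Fix such a $D_N$, and set $D_1=\eta I$. For small $\eta>0$, the block $K_{12}$ is invertible as well. Moreover,

$$\eta\,(K^{-1})_{kl}\longrightarrow(H^{-1})_{k1}\left((H^{-1})_{l1}\right)^*\qquad(\eta\to0),$$

and the limit is invertible by (2). Fix $\eta$ so small that $K_{12}$ and all blocks of $K^{-1}$ are invertible.

The graphical model now consists of the pairs $(p,p+2)$ and the two end lines. This is a cycle on all $N$ buses, and its blocks are invertible. Removing a nonempty set $S$ leaves a forest. By Lemma 3 and (4), independence given $V_S$ is then equivalent to separation by $S$. For $S=\emptyset$, no two buses are independent, by the choice of $\eta$. So the voltages are faithful to the cycle.

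**Step 6: rotating the labels.** Identify $\mathcal V$ with $\mathbb Z_N$. Following Walecki [12], give the path positions the labels

$$z_1,z_2,z_3,z_4,z_5,\ldots=0,\,1,\,-1,\,2,\,-2,\ldots$$

Labels at positions two apart differ by $\pm1$. So do the labels on each of the two end lines. The graphical model is therefore the standard cycle on $\mathbb Z_N$.

For each $s\in\mathbb Z_N$, build a grid with the labels $z_p+s$, and choose $c$ in Step 4 to be the position labeled $0$. These $N$ grids have the same head and are faithful to the same cycle.

The $p$-th line of each path joins labels that differ by $\pm p$. Consider a pair of buses with difference $\pm d$, where $1\le d\le N/2$. If $d<N/2$, the pair occurs as line $d$ for exactly one $s$, and as line $N-d$ for exactly one other. If $d=N/2$, it occurs as line $N/2$ for exactly two values of $s$. So each pair is a line of exactly two grids.

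For even $N$, adding $N/2$ to all labels reverses the path. Hence $s=0,\dots,N/2-1$ gives pairwise edge-disjoint trees.

A learner has the same output distribution on all $N$ grids. Each pair that it outputs is correct for exactly two of them, so its average score is $2/N$. This gives $f_N(\Theta)\le2/N$, and uniform guessing attains the bound. ∎
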